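# Maximizing monotone weakly submodular functions: a classification of the constraints closed under minors and direct sums

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask under which constraints a monotone function with submodularity ratio $\gamma$, in the sense of Das and Kempe, can be maximized approximately with polynomially many oracle queries. We answer this for every class of independence systems that is closed under minors and direct sums. The optimal constant ratio is $1$, $\Theta(\gamma)$ or $\Theta(\gamma^{3/2})$, or else it is $0$ for every $\gamma<1$. The case depends only on which cliques and stars belong to the class, and the hidden constants depend only on the class. In particular, for $\gamma<1$ such a class admits a constant ratio if and only if it is $p$-extendible for some $p$. The main algorithm uses a new rounding procedure that never evaluates the objective. It gives ratio $\Omega(\gamma^{3/2}/d)$ for the intersection of $d$ matroids and $\Omega(\gamma^{3/2}/p^3)$ for $p$-extendible systems with $p$ fixed. We also show that, for every $\gamma<1$, no constant ratio is possible on $(1+\epsilon)$-systems, even when they have a monotone $(1-\epsilon)$-balanced contention resolution scheme.

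**Keywords** Nonsubmodular function · Submodularity ratio · Extendible system · Contention resolution · Approximation algorithm

## 1 Introduction

Let $N$ be a ground set of $n$ elements. Our objective functions $f:2^N\to R_+$ are *monotone* and satisfy $f(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$, and we put $f_S(T)=f(S\cup T)-f(S)$ and $f_S(j)=f_S(\{j\})$. For $\gamma\in(0,1]$, the function $f$ is *$\gamma$-weakly submodular* if

$$\sum_{j\in T}f_S(j)\ \ge\ \gamma f_S(T)\qquad\text{for all disjoint } S,T\subseteq N. \tag{1}$$

The case $\gamma=1$ is submodularity. An *independence system* is a pair $(N,\mathcal I)$, where $\mathcal I$ is a nonempty family of subsets of $N$ that is closed under taking subsets. We study

$$\textbf{Problem (1)}:\quad \mathrm{OPT}=\max\{f(S):S\in\mathcal I\},$$

where $f$ is given by a value oracle and $\mathcal I$ by an independence oracle.

Submodular maximization has constant approximation ratios under many constraints. Objectives in feature selection and experimental design often satisfy only (1), and one would like to know which of these guarantees survive.

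### 1.1 Cardinality and matroid constraints

For submodular $f$, the ratio $1-1/e$ is attained by the greedy algorithm under a cardinality constraint (Nemhauser et al. 1978). Under a matroid constraint it is attained by continuous greedy followed by pipage rounding (Calinescu et al. 2011). The analysis of the rounding step needs exact submodularity.

### 1.2 General constraints

In a *$p$-system*, any two maximal independent subsets of the same set differ in size by a factor of at most $p$. Greedy gives ratio $1/(p+1)$ for submodular functions on these systems (Fisher et al. 1978). The *$p$-extendible systems* of Mestre (2006) form a subclass that includes intersections of $p$ matroids and, for $p=2$, matchings. A second general tool is the contention resolution (CR) schemes of Chekuri et al. (2014), which round fractional solutions for matroids, packing constraints and their intersections.

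### 1.3 Submodularity ratio

The *generic submodularity ratio* is the largest $\gamma_g\le1$ such that $f_S(j)\ge\gamma_g f_T(j)$ whenever $S\subseteq T$. It implies (1) with $\gamma=\gamma_g$. Gong et al. (2019) showed that CR schemes still work under this stronger assumption. Liu and Hu (2022) used them in a fast algorithm for a matroid constraint, with stated ratio $\gamma_g^2(1-1/e)^2-O(\epsilon)$. Liu and Hu also point out that the different submodularity ratios are not equivalent. Our starting question is whether their method, and the general constraints that it suggests, remain available under (1) alone.

Under (1), Das and Kempe (2011) obtained $1-e^{-\gamma}$ for a cardinality constraint, and Harshaw et al. (2019) proved this optimal. For a matroid, greedy has no constant ratio (Ward and Feldman 2026), but Residual Random Greedy has ratio $(1+1/\gamma)^{-2}$ (Chen et al. 2018). Thiery and Ward (2022) improved this under an additional assumption. Fu et al. (2026) improved it for all weakly submodular functions, with a ratio of order $\gamma^2\log(1/\gamma)$ as $\gamma\to0$. We know of no earlier constant ratio under (1) for matchings or for the intersection of two matroids.

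**Table 1** Previous results

| Assumption | Constraint | Approximation ratio | Reference |
|---|---|---|---|
| Submodular | $p$-system | $1/(p+1)$ | Fisher et al. (1978) |
| Generic ratio | Matroid | $1-e^{-\gamma_g}-\epsilon$ | See Fu et al. (2026) |
| Inequality (1) | Cardinality | $1-e^{-\gamma}$ | Das and Kempe (2011) |
| Inequality (1) | Matroid | $1-\left(\frac{\gamma}{2-\gamma}\right)^{\gamma^2/(2-2\gamma)}-\epsilon$ | Fu et al. (2026) |

### 1.4 Our result

We use three operations on independence systems.

- The *restriction* to $Z\subseteq N$ keeps the independent subsets of $Z$.
- The *contraction* of $C\in\mathcal I$ has ground set $N\setminus C$, and $S$ is independent in it if $S\cup C\in\mathcal I$.
- In the *direct sum* of systems on disjoint ground sets, a set is independent if its part in each summand is independent.

A *minor* is a restriction of a contraction. A class of systems is *closed* if it is closed under isomorphism, minors and direct sums.

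The *clique* $K_q$ has $q$ elements, and its independent sets are those of size at most one. The *star* $\Sigma_m$ has a center and $m$ leaves. Its independent sets are the center alone and all sets of leaves.

For a class $\mathcal C$, let $\rho_{\mathcal C}(\gamma)$ be the supremum of the constants $\rho\ge0$ with the following property. Some randomized algorithm with polynomially many queries returns an independent set of expected value at least $\rho\cdot\mathrm{OPT}$, for every system in $\mathcal C$ and every $\gamma$-weakly submodular objective.

**Theorem 1** *Every closed class $\mathcal C$ falls under exactly one of the following cases.*

*(a) $K_2\notin\mathcal C$. Then $\rho_{\mathcal C}(\gamma)=1$.*

*(b) $K_2\in\mathcal C$, but $\mathcal C$ misses some clique and some star. Then $\rho_{\mathcal C}(\gamma)=\Theta(\gamma)$.*

*(c) $\mathcal C$ contains all cliques but misses some star. Then $\rho_{\mathcal C}(\gamma)=\Theta(\gamma^{3/2})$.*

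*(d) $\mathcal C$ contains all stars. Then $\rho_{\mathcal C}(\gamma)=0$ for every $\gamma<1$. More precisely, every algorithm with polynomially many queries has ratio $O_\gamma(\log^3 n/\sqrt n)$ for infinitely many $n$.*

*The constants in (b) and (c) depend only on $\mathcal C$. The algorithms run in expected polynomial time, and the impossibility results are unconditional.*

**Table 2** Results in this paper

| Case | Examples | Optimal constant ratio |
|---|---|---|
| (b) | Stable sets in graphs of bounded degree | $\Theta(\gamma)$ |
| (c) | Matroids, matchings, $d$ matroids for fixed $d$, disjoint unit intervals | $\Theta(\gamma^{3/2})$ |
| (d) | Stable sets in forests, disjoint intervals, direct sums of knapsacks | $0$ for $\gamma<1$ |

Case (d) separates the two submodularity ratios. The ground set of a direct sum of stars is the union of two independent sets, the centers and the leaves. The better of the two is a $\gamma_g/(1+\gamma_g)$-approximation. Under (1), no constant ratio is possible even for $\gamma=0.99$.

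The algorithm for case (c) has the following guarantees.

**Theorem 2** *Let $f$ be $\gamma$-weakly submodular, with $\gamma$ given. Problem (1) has a randomized algorithm with expected approximation ratio*

*(i) $\Omega(\gamma^{3/2}/p^3)$ on $p$-extendible systems, in expected time $n^{O(p)}\mathrm{poly}(1/\gamma)$;*

*(ii) $\Omega(\gamma^{3/2}/d)$ on the intersection of $d$ matroids, each given by an oracle, in expected time $\mathrm{poly}(n,d,1/\gamma)$.*

For fixed $p$ or $d$, the order in $\gamma$ is optimal by Theorem 1. For fixed $\gamma$, the order in $d$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, already for linear objectives (Lee et al. 2025). We do not claim that the joint dependence on $\gamma$ and $d$, or the power of $p$, is optimal. For one matroid, Theorem 2 improves on Fu et al. (2026) only when $\gamma$ is small.

The $p$-systems are not closed under contraction, so we treat them separately. The same example shows that CR schemes are not sufficient under (1).

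**Theorem 3** *Fix $\gamma,\epsilon\in(0,1)$. Every algorithm with polynomially many queries has ratio $O_{\gamma,\epsilon}(\log^2 n/\sqrt n)$, for infinitely many $n$, on $\gamma$-weakly submodular objectives over $(1+\epsilon)$-systems. This holds even for systems with a known monotone $(1-\epsilon)$-balanced CR scheme.*

Several ingredients come from earlier work. Tracking a residual optimal solution is the method of Buchbinder et al. (2014) and Chen et al. (2018), and Feldman et al. (2017) use it on extendible systems. Adamczyk and Włodarczyk (2018) update a decomposition of a fractional point by exchanges. Our lower bounds hide a random set from the queries, as in Feige et al. (2011) and Harshaw et al. (2019). The main new step in the algorithm is Claim 5, which applies (1) once to each connected cluster of conflicts.

## 2 Preliminary

An element $j$ is a *loop* if $\{j\}\notin\mathcal I$. Our algorithms first delete all loops. An independent set $S$ *blocks* $j$ if $S+j\notin\mathcal I$. For a finite set $L$, the random subset $L_y$ contains each member of $L$ independently with probability $y$.

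**Definition 1** (Mestre 2006) A system is *$p$-extendible* if, whenever $C\subseteq B\in\mathcal I$ and $C+e\in\mathcal I$, there is $Y\subseteq B\setminus C$ with $|Y|\le p$ and $(B\setminus Y)+e\in\mathcal I$.

**Definition 2** (Chekuri et al. 2014) Let $\mathbf x$ be a convex combination of indicator vectors of independent sets. Let $R$ contain each $j$ independently with probability $x_j$. A *CR scheme* selects a random independent subset of $R$. It is *$c$-balanced* if, for every such $\mathbf x$, each $j$ is selected with probability at least $cx_j$. It is *monotone* if the probability of selecting $j\in R$ does not increase when $R$ is enlarged.

We use two standard bounds for a sum $Z$ of $k$ independent variables in $[0,1]$. Hoeffding's inequality bounds the probability of a deviation $t$, on either one side, by $e^{-2t^2/k}$. Chernoff's inequality gives $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6E[Z]$.

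**Lemma 1** *(a) If $f$ satisfies (1), then so does $\min\{K,f\}$ for every $K\ge0$.*

*(b) Let $\gamma<1$ and $\beta=1-\gamma$. For finitely many sets $W_t\subseteq N$ and weights $c_t>0$, the function*

$$g(S)=-\frac1\beta\ln\sum_t c_te^{-\beta|S\cap W_t|}$$

*is monotone and satisfies (1).*

*Proof* (a) Put $R=\max\{0,K-f(S)\}$. Then

$$\sum_{j\in T}\min\{R,f_S(j)\}\ge\min\Big\{R,\sum_{j\in T}f_S(j)\Big\}\ge\gamma\min\{R,f_S(T)\}.$$

(b) Fix $S$, and draw $t$ with probability proportional to $c_te^{-\beta|S\cap W_t|}$. Let $q_j=\Pr[j\in W_t]$. For $j\notin S$,

$$g_S(j)=-\frac1\beta\ln\big(1-(1-e^{-\beta})q_j\big)\ge\frac{1-e^{-\beta}}{\beta}\,q_j\ge\gamma q_j .$$

For $T$ disjoint from $S$, Jensen's inequality gives $g_S(T)=-\frac1\beta\ln E[e^{-\beta|T\cap W_t|}]\le\sum_{j\in T}q_j$. ∎

**Lemma 2** *A system is $p$-extendible if and only if it has no minor $\Sigma_{p+1}$.*

*Proof* Suppose that contracting $C$ produces a star with center $e$ and a set $Y$ of $p+1$ leaves. Then Definition 1 fails for $B=C\cup Y$.

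Conversely, suppose there is no such minor. Take $C,B,e$ as in Definition 1, where we may assume $e\notin B$. Choose a maximal $C'$ with $C\subseteq C'\subseteq B$ and $C'+e\in\mathcal I$, and put $Y=B\setminus C'$. Contracting $C'$ and restricting to $Y+e$ gives $\Sigma_{|Y|}$. Hence $|Y|\le p$. ∎

Definition 1 limits how many elements one insertion removes. We also need to limit how many insertions remove the same element.

**Lemma 3** *Let $\mathcal I$ be $p$-extendible, and let $S,A$ be disjoint with $S\cup A\in\mathcal I$. Let $L$ be a list of elements, possibly with repetitions, none of which is blocked by $S$. Suppose that, for every $A'\subseteq A$, the set $S\cup A'$ blocks at most $\kappa|A'|$ entries of $L$. Then there are random sets $Y_e\subseteq A$, for $e\in L$, such that*

$$|Y_e|\le p,\qquad S\cup(A\setminus Y_e)+e\in\mathcal I,\qquad \sum_{e\in L}\Pr[a\in Y_e]\le p\kappa\quad\text{for all }a\in A .$$

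*Their distributions can be found in time $n^{O(p)}\mathrm{poly}(|L|)$.*

*Proof* Call $Y$ *admissible* for $e$ if it satisfies the first two conditions. The distributions are solutions of a linear program with one variable for each admissible pair $(e,Y)$. By the minimax theorem, this program is feasible if every $w\in R_+^A$ satisfies

$$\sum_{e\in L}\min\{w(Y):Y\text{ admissible for }e\}\le p\kappa\,w(A).$$

Order $A=\{a_1,a_2,\dots\}$ by nonincreasing weight, and put $A_i=\{a_1,\dots,a_i\}$. If $S\cup A$ does not block $e$, then $\emptyset$ is admissible for $e$. Otherwise, let $i(e)\ge1$ be the least $i$ such that $S\cup A_i$ blocks $e$. Definition 1 with $C=S\cup A_{i(e)-1}$ gives an admissible set of weight at most $p\,w(a_{i(e)})$.

For each $i$, at most $\kappa i$ entries have $i(e)\le i$. Summation by parts gives $\sum_e w(a_{i(e)})\le\kappa w(A)$. ∎

Both algorithms are analyzed with the potential

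$$\Phi(S,L)=E[f(S\cup L_y)].$$

When $S$ and $L$ are fixed, we write $\mu_a=E[f_{S\cup(L-a)_y}(a)]$ for $a\in L$.

**Lemma 4** *If $K\subseteq L$ and $y|K|\le1/2$, then $\Phi(S,L)-\Phi(S,L\setminus K)\le2y\sum_{a\in K}\mu_a$.*

*Proof* Delete the members of $K$ one at a time. Deleting $a$ from the current set $L'$ costs $yE[f_{S\cup(L'-a)_y}(a)]$. The sample $(L-a)_y$ avoids $L\setminus L'$ with probability at least $1/2$, and conditioned on this it is distributed as $(L'-a)_y$. Marginals are nonnegative, so $E[f_{S\cup(L'-a)_y}(a)]\le2\mu_a$. ∎

**Lemma 5** *Let $(f_0,\mathcal I_0)$ be fixed, with $f_0\le v$ on $\mathcal I_0$. Let $(f,\mathcal I)$ be a random instance that always has $\mathrm{OPT}\ge V$. Suppose that, on each fixed set, the oracles of the two pairs disagree with probability at most $\eta$. Then every algorithm with at most $Q$ queries has expected ratio at most $v/V+(Q+1)\eta$ on some instance.*

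*Proof* Fix the random bits of the algorithm and run it on $(f_0,\mathcal I_0)$, stopping it if it attempts more than $Q$ queries. With probability at least $1-(Q+1)\eta$, the random instance agrees with $(f_0,\mathcal I_0)$ on all the queried sets and on the output. In that event the two runs coincide, and the output has value at most $v$. Now average over the random bits. ∎

## 3 Constraints without large stars or cliques

Suppose first that $K_2\notin\mathcal C$. A minimal dependent set of size at least two yields a minor $K_2$, by contracting all but two of its elements. So every minimal dependent set is a loop. The set of all other elements is then independent, and hence optimal. This proves Theorem 1(a).

In case (b), there are $p,q\ge1$ such that no member of $\mathcal C$ has a minor $\Sigma_{p+1}$ or $K_{q+1}$. All members are $p$-extendible by Lemma 2. Put $\Delta=q+q^2+\dots+q^p$. The optimal order is attained without any value query.

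**Algorithm 1** Random Maximal Set

```
Input: an independence system (N, I).
Output: a set S in I.
S ← ∅
while L = {e ∉ S : S + e ∈ I} is nonempty do
    add a uniformly random element of L to S
end while
return S
```

**Claim 1** *If $X+e\in\mathcal I$, then at most $\Delta$ elements are blocked by $X+e$ but not by $X$.*

*Proof* Contract $X$ and restrict to these elements. The resulting system has no loops. Its independent sets have size at most $p$, since inserting $e$ would force all their elements out.

Let $s(r)$ be the largest size of a loopless system that has no minor $K_{q+1}$ and whose independent sets have size at most $r$. Then $s(0)=0$. In such a system, contracting an element shows that it forms an independent pair with at most $s(r-1)$ others. So we can greedily choose at least a $1/(s(r-1)+1)$ fraction of the elements with no independent pair among them. They form a clique. Hence $s(r)\le q(s(r-1)+1)$, and $s(p)\le\Delta$. ∎

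**Claim 2** *Algorithm 1 has expected ratio at least $\gamma/(8p\Delta)$.*

*Proof* Let $O$ be optimal and put $y=1/(4p\Delta)$. For the analysis we maintain $A\subseteq O\setminus S$ with $S\cup A\in\mathcal I$, starting from $A=O$. Note that $A\subseteq L$. By Claim 1, Lemma 3 applies to the list $L\setminus A$ with $\kappa=\Delta$. Define $\mu_a$ with respect to the pair $(S,A)$.

If the chosen element $e$ lies in $A$, we remove it from $A$. Then $\Phi(S,A)$ increases by $(1-y)\mu_e$.

Otherwise we remove $Y_e$ from $A$. By Lemma 4 and monotonicity, $\Phi(S,A)$ decreases by at most $2y\sum_{a\in Y_e}\mu_a$.

The expected change in one step is therefore at least

$$\frac{1-y-2yp\Delta}{|L|}\sum_{a\in A}\mu_a\ge0 .$$

At the end $A=\emptyset$, so $E[f(S)]\ge\phi(y)$, where $\phi(t)=E[f(O_t)]$. By (1),

$$\phi'(t)=\sum_{o\in O}E[f_{(O-o)_t}(o)]\ge\sum_{o\in O}E[f_{O_t}(o)]\ge\gamma(\mathrm{OPT}-\phi(t)).$$

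Thus $\phi(y)\ge(1-e^{-\gamma y})\mathrm{OPT}\ge\frac12\gamma y\,\mathrm{OPT}$. ∎

**Claim 3** *If $\mathcal C$ is closed and $K_2\in\mathcal C$, then $\rho_{\mathcal C}(\gamma)\le4\gamma$.*

*Proof* Take the direct sum of $k$ copies of $K_2$. Let $O$ contain one uniformly random element of each copy, chosen independently. Put

$$f(S)=\gamma|S|+(1-\gamma)\max\Big\{0,\ \frac{|S|-k}2,\ |S\cap O|-\frac{3k}4\Big\},$$

and let $f_0$ omit the last term of the maximum. All marginals of new elements lie in $[\gamma,1]$, so $f$ satisfies (1).

We have $f(O)\ge k/4$, and $f_0\le\gamma k$ on independent sets. If $f(S)\ne f_0(S)$, then $|S\cap O|$ exceeds its mean $|S|/2$ by more than $k/4$. This has probability at most $e^{-k/8}$. Apply Lemma 5 and let $k\to\infty$. ∎

Claims 2 and 3 prove Theorem 1(b).

## 4 Extendible systems and matroid intersections

We prove both parts of Theorem 2 together. Let $\mathcal I=\mathcal I_1\cap\dots\cap\mathcal I_d$, where each $\mathcal I_l$ is $p$-extendible. Part (i) has $d=1$, and part (ii) has $p=1$.

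### 4.1 Notation

We represent a fractional solution by a finite set $X$ of *copies* of elements. When $f$ or $\mathcal I_l$ is applied to copies, it is applied to the underlying set of elements. Inequality (1) remains true for copies, because repetitions only add nonnegative terms to its left side.

Call $X$ *$M$-colorable* if, for each $l$, it can be split into $M$ possibly empty classes, each consisting of copies of distinct elements that form a set of $\mathcal I_l$. The $d$ colorings may differ. For $M\ge n$, put

$$D=8dp^2M,\qquad y=\frac{\sqrt\gamma}{20D}. \tag{2}$$

### 4.2 Rounding

The following procedure turns $X$ into an independent set whose expected value is at least that of the possibly dependent sample $X_y$. In a graph, $\Gamma(e)$ denotes the vertex $e$ together with its neighbors.

**Algorithm 2** Rounding Procedure

```
Input: an M-colorable set X of copies with its colorings, M ≥ n.
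Output: a set S in I.
S ← ∅;  L ← X
while L is nonempty do
    construct the graph G on L given by Claim 4
    choose e uniformly from L
    S ← S + e;  L ← L \ Γ(e)
end while
return S
```

We maintain the invariant

$$S\cup(B\cap L)\in\mathcal I_l\quad\text{for every } l \text{ and every class } B \text{ of the } l\text{th coloring.} \tag{3}$$

It holds at the start, and it implies that the output is independent.

**Claim 4** *Given (3), one can construct a graph $G$ on $L$ such that, for every $e\in L$, we have $|\Gamma(e)|\le D$ and (3) holds for $(S+e,L\setminus\Gamma(e))$. The expected time is $n^{O(p)}\mathrm{poly}(d,M)$.*

*Proof* Fix $l$ and a class $B$ of the $l$th coloring. Let $A$ consist of the elements of $B\cap L$ outside $S$. By (3), $S$ blocks no member of $L$ in $\mathcal I_l$.

Take $A'\subseteq A$ and any class $B'$ of the same coloring. Insert the elements of $A'$ into $S\cup(B'\cap L)$ one at a time. At each step apply Definition 1, with $C$ consisting of $S$ and the elements already inserted. The final independent set contains $S\cup A'$ and all but at most $p|A'|$ members of $B'\cap L$. Summing over $B'$, we see that $S\cup A'$ blocks at most $pM|A'|$ members of $L$.

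Thus Lemma 3 applies with $\kappa=pM$. Sample the resulting sets $Y_{e,l,B}$ independently, and regard them as subsets of $B\cap L$.

For fixed $l$, a copy $a$ belongs to exactly one class $B$. The number of $e$ with $a\in Y_{e,l,B}$ has mean at most $p^2M$, so it exceeds $6p^2M$ with probability at most $2^{-6M}$. There are at most $nM\le M^2$ copies. Hence, with probability at least $1/2$, no count exceeds $6p^2M$. For each $l$, resample until this holds.

Join $e$ to every other copy in $\bigcup_{l,B}Y_{e,l,B}$. Then $|\Gamma(e)|\le1+dpM+6dp^2M\le D$. Removing $\Gamma(e)$ removes every $Y_{e,l,B}$, which preserves (3). ∎

Fix $S$, $L$ and $G$. Besides $\mu_e$, we consider the marginal of $e$ when all its neighbors are absent:

$$\lambda_e=E\big[f_{S\cup(L\setminus\Gamma(e))_y}(e)\big].$$

Submodularity would give $\mu_e\le\lambda_e$. Under (1), a single $\mu_e$ can be much larger than $\lambda_e$, but the sums can still be compared.

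**Claim 5** $\displaystyle\sum_{e\in L}\mu_e\le\Big(1+\frac{13Dy}{\gamma}\Big)\sum_{e\in L}\lambda_e .$

*Proof* Put $\pi(W)=y^{|W|}(1-y)^{|L|-|W|}$ and $u=y/(1-y)$. Then

$$y\sum_{e\in L}\mu_e=\sum_{W\subseteq L}\pi(W)\sum_{e\in W}f_{S\cup(W-e)}(e).$$

Split $W$ into the connected components of the induced graph $G[W]$. Let $T$ be a component of size $s$, and put $C=W\setminus T$. By monotonicity, each $e\in T$ satisfies $f_{S\cup(W-e)}(e)\le f_{S\cup C}(T)$. Using (1) when $s\ge2$, we get

$$\sum_{e\in T}f_{S\cup(W-e)}(e)\le c_s\sum_{a\in T}f_{S\cup C}(a),\qquad c_1=1,\quad c_s=\frac s\gamma\quad(s\ge2).$$

We now collect the terms that belong to a fixed copy $a$. We have $\pi(W)=u^s\pi(C)$, and $C$ avoids $\Gamma(a)$. At most $(4D)^{s-1}$ connected sets of size $s$ contain $a$. Indeed, there are at most $4^{s-1}$ rooted plane trees on $s$ vertices, and each has at most $D^{s-1}$ embeddings with root $a$. Moreover,

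$$\sum_{C\subseteq L\setminus\Gamma(a)}\pi(C)f_{S\cup C}(a)=(1-y)^{|\Gamma(a)|}\lambda_a\le(1-y)\lambda_a .$$

All terms are nonnegative and $(1-y)u=y$. Therefore

$$y\sum_e\mu_e\le y\Big(1+\frac1\gamma\sum_{s\ge2}s(4Du)^{s-1}\Big)\sum_a\lambda_a .$$

By (2), $y\le1/160$ and $\theta:=4Du\le0.21$. Hence

$$\sum_{s\ge2}s\theta^{s-1}=\frac{\theta(2-\theta)}{(1-\theta)^2}\le3\theta\le13Dy.\qquad∎$$

**Claim 6** *The output of Algorithm 2 satisfies $E[f(S)]\ge E[f(X_y)]$.*

*Proof* Condition on $S$, $L$ and $G$. By Lemma 4,

$$\Phi(S+e,L\setminus\Gamma(e))-\Phi(S,L)\ge\lambda_e-2y\sum_{a\in\Gamma(e)}\mu_a .$$

Each copy lies in at most $D$ of the sets $\Gamma(e)$. By Claim 5, the expected change of $\Phi$ is at least

$$\frac1{|L|}\Big(1-2Dy-\frac{26(Dy)^2}{\gamma}\Big)\sum_e\lambda_e .$$

This is nonnegative because $Dy=\sqrt\gamma/20$. The procedure stops after at most $|X|$ steps. The potential starts at $E[f(X_y)]$ and ends at $f(S)$. ∎

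The factor $1/\gamma$ multiplies only the quadratic term above. This is why the sampling rate can be of order $\sqrt\gamma$ instead of $\gamma$.

### 4.3 Continuous greedy

Put $Q=2n$ and $M=nQ$. Let $\alpha=1/p$ in part (i) and $\alpha=1/2$ in part (ii).

**Claim 7** *Given $w\in R_+^N$, one can find in polynomial time a $Q$-colorable set $B$ of copies with $w(B)\ge\alpha Q\max_{I\in\mathcal I}w(I)$. Here weights are counted with multiplicity.*

*Proof* In part (i), greedy is a $1/p$-approximation for linear objectives (Mestre 2006). Take $Q$ copies of its solution.

In part (ii), let $\mathbf v$ maximize $\langle w,\mathbf v\rangle$ over the intersection of the $d$ matroid polytopes. Take $\lfloor Qv_j\rfloor$ copies of each $j$. In each matroid, regard the copies of one element as parallel. Every set of copies then has size at most $Q$ times its rank, so the matroid partition theorem gives the colorings. Both steps take polynomial time (Schrijver 2003).

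There are no loops, so $w_j\le\langle w,\mathbf v\rangle$ for all $j$. Hence $w(B)\ge(Q-n)\langle w,\mathbf v\rangle=\frac Q2\langle w,\mathbf v\rangle$. ∎

Let $f_{\max}=\max_jf(\{j\})\le\mathrm{OPT}$. By (1), $f(N)\le nf_{\max}/\gamma$, so we may assume $f_{\max}>0$. Put $\delta=\alpha\gamma f_{\max}/(8n)$.

**Algorithm 3** Continuous Greedy with Rounding

```
Input: f, γ and the constraint.
Output: a set S in I.
X ← ∅
repeat n times
    for all j, compute an estimate ŵ_j ≥ 0 of w_j = E[f_{X_y}(j)]
    add to X the new copies given by Claim 7 for ŵ
end repeat
return the output of Algorithm 2 on X
```

**Claim 8** *With polynomially many samples per estimate, Algorithm 3 has expected ratio at least $\alpha\gamma^{3/2}/(2560\,dp^2)$.*

*Proof* By Hoeffding's inequality, $O(n^4\alpha^{-2}\gamma^{-4}\log(2n))$ samples per estimate make all errors at most $\delta$ with probability at least $1/2$. Suppose that this happens.

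Consider an iteration that starts with $E[f(X_y)]\le\mathrm{OPT}/2$, where the expectation is over the sample only. By (1), an optimal set $O$ has $w(O)\ge\gamma\,\mathrm{OPT}/2$. The new set $B$ has at most $nQ$ copies, so

$$w(B)\ge\alpha Q\big(w(O)-n\delta\big)-nQ\delta\ge\frac{\alpha\gamma Q}{4}\,\mathrm{OPT}.$$

Count only the samples that contain exactly one copy from $B$. Since $y|B|\le yM\le1/2$, the iteration increases $E[f(X_y)]$ by at least

$$y(1-y)^{|B|-1}w(B)\ge\frac y2\,w(B).$$

After $n$ iterations, $X$ is $M$-colorable and

$$E[f(X_y)]\ge\min\Big\{\frac12,\ \frac{\alpha\gamma My}{8}\Big\}\mathrm{OPT}=\frac{\alpha\gamma^{3/2}}{1280\,dp^2}\,\mathrm{OPT}.$$

Claim 6 completes the proof. ∎

This proves Theorem 2. By Lemma 2, it also gives $\rho_{\mathcal C}(\gamma)=\Omega(\gamma^{3/2})$ in case (c).

### 4.4 Hardness for large cliques

Let $h\ge4$ be an integer and put $a=1/h$. Take the direct sum of $k$ cliques of size $8h^4$, where $k$ is a large multiple of $4h$, and put $b=ak/4$. Let $O$ contain one uniformly random element of each clique, chosen independently.

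Let $\nu(S)$ be $|S|$ minus the number of cliques met by $S$. Define $g=g^1+g^2$, where

$$g^l(S)=\min\{|S|,\ lak+a|S|+\nu(S)/a\}.$$

Every marginal of a new element lies in $[a,2/a]$ for $g^l$, and hence in $[2a,4/a]$ for $g$.

Define $H(0)=0$ and

$$H(i+1)-H(i)=\begin{cases}0,&0\le i<b,\\ a^2k/(k-i),&b\le i<k-b,\\ k/b,&k-b\le i<k.\end{cases}$$

The middle increments are at most $4a\le1$. So $H$ is convex and $k\le H(k)\le2k$. We also write $H(S)=H(|S\cap O|)$. Put

$$f=\min\{k,\ a^2g+H\},\qquad f_0=\min\{k,\ a^2g\}.$$

**Claim 9** *The function $f$ is $(a^2/6)$-weakly submodular.*

*Proof* Let $S$ and $T$ be disjoint. The bounds on the marginals give $a^2g_S(T)\le2\sum_{j\in T}g_S(j)$. By Lemma 1(a), it is therefore enough to prove

$$H_S(T)\le4\sum_{j\in T}g_S(j)+\frac2{a^2}\sum_{j\in T}H_S(j). \tag{4}$$

Put $x=|S\cap O|$ and $m=|T\cap O|$.

*Case 1: $x\ge k-b$.* Here $H$ is linear, so $H_S(T)=\sum_{j\in T}H_S(j)$.

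*Case 2: $b\le x<k-b$.* Convexity gives $H_S(T)\le2km/(k-x)$, which equals the last term of (4).

*Case 3: $x<b$ and $x+m\le k-b$.* Then $H_S(T)\le4am\le2\sum_{j\in T}g_S(j)$.

*Case 4: $x<b$ and $x+m>k-b$.* Now $T$ misses fewer than $2b$ elements of $O$. Since $H_S(T)\le2k$, it suffices to show that $\sum_{j\in T}g_S(j)\ge k/2$. Put

$$\sigma_l=|S|-lak-a|S|-\nu(S)/a .$$

For large $k$ we have $\sigma_1-\sigma_2=ak>1+1/a$. So some $\sigma_l$ lies outside $(-1,1/a)$.

If $\sigma_l\le-1$, every $j\in T$ has $g^l_S(j)=1$, and $|T|>k-2b\ge k/2$.

If $\sigma_l\ge1/a$, then $S$ meets $|S|-\nu(S)\ge ak=4b$ cliques. At least $2b$ elements of $T\cap O$ lie in these cliques. Each of them has $g^l_S(j)=\min\{\sigma_l+1,\ a+1/a\}\ge1/a$. Their total is at least $2b/a=k/2$. ∎

**Claim 10** *If a closed class $\mathcal C$ contains all cliques, then $\rho_{\mathcal C}(\gamma)=O(\gamma^{3/2})$.*

*Proof* We may assume $\gamma\le1/96$. Take $h=\lfloor(6\gamma)^{-1/2}\rfloor$. Then $a^2/6\ge\gamma$ and $a\le2\sqrt{6\gamma}$.

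We have $f(O)=k$. An independent set has $\nu(S)=0$ and $|S|\le k$, so $f_0(S)\le5a^3k$.

Now fix any set $S$. If $|S|\ge k/a^3$, then $f(S)=f_0(S)=k$. Otherwise $E|S\cap O|\le b/2$, while $f(S)\ne f_0(S)$ requires $|S\cap O|>b$. This has probability at most $e^{-a^2k/32}$. Lemma 5 with $k\to\infty$ gives $\rho_{\mathcal C}(\gamma)\le5a^3$. ∎

This proves Theorem 1(c).

## 5 Stars and $p$-systems

Fix $\gamma<1$ and put $\beta=1-\gamma$. In both constructions, $k$ is a large even integer and $z=\lceil\ln^2k\rceil$. Thus $2^{-z}$ decreases faster than every inverse polynomial in $k$.

### 5.1 Direct sums of stars

Take $k$ stars with $k$ leaves each, so that $n=k(k+1)$. Let $C$ be the set of centers. For $Z\subseteq C$, let $W_Z$ be the set of leaves of the stars centered in $Z$. Define

$$P(S)=\frac12e^{-\beta|S\cap C|}+\frac1{2\binom kz}\sum_{Z\subseteq C,\ |Z|=z}e^{-\beta|S\cap W_Z|}.$$

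Let $O$ be a uniformly random set of $k/2$ centers. Obtain $P^O$ from $P$ by omitting the terms with $Z\subseteq O$. Put $g=-\frac1\beta\ln P$ and $g^O=-\frac1\beta\ln P^O$, so that $g\le g^O$. With $\xi=\beta/(2n)$, define

$$f(S)=\max\{g(S),\ g^O(S)-\xi\}+\frac{|S|}n,\qquad f_0(S)=g(S)+\frac{|S|}n .$$

**Claim 11** *For large $k$, the function $f$ is monotone and $\gamma$-weakly submodular, and $f(\emptyset)=0$.*

*Proof* Monotonicity follows from Lemma 1(b). We have $g(\emptyset)=0$ and $P^O(\emptyset)\ge1-2^{-z}$. So $g^O(\emptyset)\le\xi$ for large $k$, and $f(\emptyset)=0$.

The maximum in the definition of $f$ lies between $g^O-\xi$ and $g^O$. Also, $g^O$ satisfies (1) by Lemma 1(b). For nonempty $T$ disjoint from $S$, it follows that

$$\sum_{j\in T}f_S(j)-\gamma f_S(T)\ge\frac{(1-\gamma)|T|}n-\xi|T|-\gamma\xi\ge0 .\qquad∎$$

*Proof of Theorem 1(d)* Let $S$ be independent. If it contains fewer than $z$ centers, then $P(S)\ge\frac12e^{-\beta z}$. Otherwise it misses $W_Z$ for some $Z$ of size $z$, and $P(S)\ge\frac12k^{-z}$. In both cases $f_0(S)=O_\gamma(\log^3k)$.

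Let $S^*$ consist of $O$ and all leaves of the other stars. This set is independent. It contains at least $k$ elements of $W_Z$ whenever $Z\not\subseteq O$. Hence $P^O(S^*)\le e^{-\beta k/2}$, and $\mathrm{OPT}\ge k/2-\xi$.

Finally, fix any set $S$ and put $\omega=1-P^O(S)/P(S)$. Each term of $P$ is omitted with probability at most $2^{-z}$, so $E[\omega]\le2^{-z}$. If $\omega\le\beta\xi/2$, then

$$g^O(S)-g(S)=-\frac1\beta\ln(1-\omega)\le\xi,$$

and so $f(S)=f_0(S)$. By Markov's inequality, the oracles disagree on $S$ with probability at most $4n\beta^{-2}2^{-z}$. Lemma 5 bounds the ratio by $O_\gamma(\log^3k/k)$. ∎

This completes the proof of Theorem 1.

### 5.2 Systems with almost perfect CR schemes

*Proof of Theorem 3* Put $m=\lfloor\epsilon k/4\rfloor$. Let $N$ consist of disjoint groups $W_1,\dots,W_k$ of size $2m$, so that $n=2mk$. Let $O$ contain a uniformly random half of each group. Define

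$$\mathcal I_0=\{S:|S\cap W_i|\le z\text{ for some }i\},\qquad \mathcal I=\mathcal I_0\cup\{S:S\cap W_i\subseteq O\text{ for some }i\}.$$

Both families are closed under taking subsets.

Suppose that $X\notin\mathcal I$. Then $X$ meets every group, so $|X|\ge k$. A maximal independent subset of $X$ is independent because of some group $W_i$, and by maximality it contains $X\setminus W_i$. Its size is thus at least $|X|-2m\ge(1-\epsilon/2)|X|$. Hence $\mathcal I$ is a $(1+\epsilon)$-system.

Deleting a uniformly random group turns every set into an independent set. This is a monotone $(1-1/k)$-balanced CR scheme, and it does not depend on $O$.

Take

$$f(S)=f_0(S)=-\frac1\beta\ln\Big(\frac1k\sum_{i=1}^ke^{-\beta|S\cap W_i|}\Big),$$

which is $\gamma$-weakly submodular by Lemma 1(b). We have $O\in\mathcal I$ and $f(O)=m$, while $f\le z+\beta^{-1}\ln k$ on $\mathcal I_0$. A fixed set belongs to $\mathcal I\setminus\mathcal I_0$ with probability at most $k2^{-z}$. Lemma 5 bounds the ratio by $O_{\gamma,\epsilon}(\log^2k/k)$. ∎
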